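# The Price of Monotonicity in Rational Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

A characterization theorem tells us how to recognize a best constrained approximation, but not how much accuracy the constraint has cost. Gehner [4] characterized best Chebyshev approximations under derivative constraints for linear families, and under interpolation constraints for rational families. He noted that constrained rational problems had received little attention, and he proposed error estimates as a next step. Here we estimate the loss when a rational approximation is required to be monotone.

The corresponding loss is understood for the other two classical families. For polynomials, Lorentz and Zeller [9] showed that the ratio of the monotone error to the unconstrained error can be unbounded. By a theorem of Shvedov [14], no increase of the degree that is independent of the function gives a uniform bound. Nevertheless, every rate $O(n^{-\alpha})$ survives the constraint; see [6]. For splines with free knots, a constant factor in the number of knots suffices, as shown by Leviatan and Shadrin [8] and Petrov [11]; see also [7]. For rational functions there are shape-preserving estimates for particular classes, such as [3], and a Bernstein inequality under monotonicity [1]. I know of no earlier comparison of the two rational errors that holds for an arbitrary monotone function.

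We prove such a comparison and show that it is sharp in order. Suppose that a continuous nondecreasing function on a compact interval is uniformly within $\varepsilon$ of a rational function of degree $n\ge2$. Then it is within $12\varepsilon$ of a nondecreasing rational function of degree $O(n\log n)$, and within $12n\varepsilon$ of one of degree $O(n)$. The logarithm is necessary in the first statement, and some power of $n$ is necessary in the second. We also determine the trade-off between these two cases, up to constant factors in the exponent.

Section 1 states the main theorem, and Section 2 proves its lower estimate. The upper estimate occupies Sections 3–6. Section 7 shows that monotonicity turns the rate $n^{-\alpha}$ into $(n^{-1}\log n)^{\alpha}$ in the worst case, and that root-exponential convergence is preserved.

## 1. Introduction and Preliminaries

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. For a continuous nondecreasing function $f$ on $[-1,1]$, consider the problem

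$$\underset{s}{\text{minimize}}\quad \|f-s\|=\max_{|x|\le1}|f(x)-s(x)|$$

subject to

(a) $s$ is a real rational function of degree at most $n$ with no pole on $[-1,1]$,

(b) $s'(x)\ge0$ for all $x\in[-1,1]$.

Let $M_n(f)$ be the infimum, and let $R_n(f)$ be the infimum when (b) is dropped. Let $\Lambda(n,N)\in[0,\infty]$ be the best constant in the inequality

$$M_N(f)\le\Lambda(n,N)\,R_n(f)\qquad\text{for all continuous nondecreasing } f.$$

**THEOREM 1.** *There are absolute constants $c_0,C_0>0$ such that, for all $n\ge2$ and $N\ge C_0n$,*

$$\tfrac1{24}\,n^{c_0n/N}\le\Lambda(n,N)\le12\,n^{C_0n/N}.$$

*Moreover, $\Lambda(n,N)\le12$ whenever $n\ge2$ and $N\ge C_0n\log n$.*

The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The *logarithmic measure* of $E\subset(0,\infty)$ is $\int_E dx/x$.

Besides Harnack's inequality and Koebe's distortion and one-quarter theorems [12], we use three standard facts.

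(i) *Riemann–Hurwitz formula.* A nonconstant rational function $r$ of degree at most $n$ has at most $2n-2$ critical points on the sphere, counted with multiplicity. If $U$ is a component of the preimage of an open disc, the degree of $r$ on $U$ is at most one more than the number of critical points in $U$.

(ii) *Degree formula.* Let $G$ be a complex-valued $C^1$ function near the closure of a domain $U$ in the sphere. Let $\sigma$ be bounded and measurable, and vanish on $G(\partial U)$. Then
$$\iint_U\sigma(G)\operatorname{Jac}G=\iint\sigma(\zeta)\deg(G,U,\zeta).$$

(iii) *Riesz representation* [13]. Let $V\not\equiv-\infty$ be subharmonic in the plane. In any disc, $V$ is the Poisson integral of its boundary values minus the Green potential of its Riesz measure. If $V(z)\le m\log|z|+O(1)$ at infinity, this measure has total mass at most $m$.

## 2. The Lower Estimate

A bounded monotone function must be nearly constant on most of a long sequence of scales. For a rational function it is expensive to be nearly equal to two different constants on the two sides of a point. The next lemma makes this precise, using an integral inequality of Newman [10].

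**LEMMA 1.** *Let $s$ be a real rational function of degree at most $N$ that is finite and nondecreasing on $[-b,b]$. Let $a=e^{-L}b$, where $L$ is a positive integer. Then*

$$s(a)-s(-a)\le\frac2L\,e^{\pi^2(2+N/L)}\,\bigl(s(b)-s(a)\bigr).\tag{1}$$

*Proof.* We may assume that $s$ is not constant. Then $v_0=s(a)-s(-a)$ and $v_1=s(b)-s(a)$ are positive. Put $a_j=e^ja$ and

$$\psi(x)=s(a)+\sum_{j=1}^L\bigl(s(a_j)-s(a_{j-1})\bigr)\frac{x^2}{x^2+a_j^2}.$$

The $j$th fraction is within $\log2$ of the indicator of $[a_j,\infty)$ in $L^1(dx/x)$. Replacing the fractions by these indicators gives a step function within $v_1$ of $s$ in $L^1([a,b],dx/x)$. Hence $G=s-\psi$ satisfies $\int_a^b|G|\,dx/x\le2v_1$.

On the other hand, $|G(-x)|=\psi(x)-s(-x)\ge v_0$ for $a\le x\le b$. Jensen's inequality gives

$$\int_a^b\log\left|\frac{G(-x)}{G(x)}\right|\frac{dx}x\ \ge\ L\log\frac{Lv_0}{2v_1}.$$

For every complex $\zeta$,

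$$\int_0^\infty\left|\log\Bigl|\frac{x+\zeta}{x-\zeta}\Bigr|\right|\frac{dx}x\le\int_0^\infty\log\frac{x+1}{|x-1|}\,\frac{dx}x=\frac{\pi^2}2 .$$

The function $G$ has at most $2(N+2L)$ zeros and poles. The preceding integral involving $G$ is therefore at most $\pi^2(N+2L)$, and (1) follows. Q.E.D.

**THEOREM 2.** *For a positive integer $L$, let $f_L(x)=x/\sqrt{x^2+e^{-2L}}$. Then*

$$R_n(f_L)\le12\cdot4^{-n/(3L)}\qquad(n\ge0),\tag{2}$$

*whereas $M_N(f_L)\ge\frac12$ if $\pi^2N\le L(\log L-22)$. Consequently, $\Lambda(n,N)\ge\frac1{24}n^{c_0n/N}$ for $N\ge n\ge2$.*

*Proof.* We use Newman's construction. For $k\ge1$ let $P(y)=\prod_{j=0}^L(y+e^{-j})^k$. If $e^{-L}\le y\le\sqrt2$, then $|\log(ye^j)|\le\frac12$ for some $j$. Thus
$$|P(-y)/P(y)|\le(\tanh\tfrac14)^k\le4^{-k}.$$
Write

$$\frac{P(y)-P(-y)}{P(y)+P(-y)}=yQ(y^2).$$

This function is within $3\cdot4^{-k}$ of $1$ for such $y$. Hence $xQ(x^2+e^{-2L})$ is within $3\cdot4^{-k}$ of $f_L$, and its degree is at most $k(L+1)+1\le3kL$. Take $k=\lfloor n/(3L)\rfloor$, and use the zero function if $k=0$. This proves (2).

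Suppose that $s$ is nondecreasing, has degree at most $N$, and satisfies $\|f_L-s\|\le\frac12$. With $a=e^{-L}$ we have

$$s(a)-s(-a)\ge\sqrt2-1,\qquad s(1)-s(a)\le2-1/\sqrt2.$$

Then (1) gives $\pi^2N>L(\log L-22)$.

Finally, choose the least $L$ with $L(\log L-22)\ge\pi^2N$. Then $L\le CN/\log N$, and so
$$\Lambda(n,N)\ge\tfrac1{24}4^{n/(3L)}\ge\tfrac1{24}n^{c_0n/N}.$$
Q.E.D.

## 3. Level Intervals

For the upper estimate we keep an unconstrained approximation $r$ wherever it increases regularly, and replace it elsewhere. Treating the regions of large and small derivative separately is familiar from DeVore's work on polynomials [2]. The difficulty here is that $r$ may have features at arbitrarily many different scales, while the range of $f$ may be arbitrarily large compared with the error. We show that only $O(n)$ cells need alteration, and then make the altered function rational.

The map $x\mapsto(1+x)/(1-x)$ transfers the problem to $[0,\infty]$ and preserves degrees and monotonicity. Throughout Sections 3–6 we fix $n\ge2$ and $T\ge1$. The function $f$ is continuous and nondecreasing on $[0,\infty]$, with $f(0)=0$, and $r$ is a real rational function of degree at most $n$. We assume the first relation below and define $\nu$ by the second:

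$$|f-r|\le\frac1T\ \text{ on }[0,\infty],\qquad \nu=n\left(1+\frac{\log n}{\log(1+T)}\right).\tag{3}$$

We seek a nondecreasing rational function $s$ of degree at most $C\nu$ with $|f-s|\le12$. A constant will do if $f(\infty)\le20$, so assume that $f(\infty)>20$.

Let $K$ be the largest integer with $10K<f(\infty)$. Choose
$$0=x_0<x_1<\dots<x_K<x_{K+1}=\infty$$
with $f(x_k)=10k$ for $k\le K$. Put $I_k=[x_k,x_{k+1}]$ and $v_k=10k+5$ for $0\le k\le K$. Then

$$|f-v_k|\le5\ \text{ and }\ |r-v_k|\le6\ \text{ on }I_k,\qquad |r-v_k|\ge14\ \text{ on }I_j\ \text{ if }|j-k|\ge2.\tag{4}$$

Also, $8\le r(x_{k+1})-r(x_k)\le12$ for $k<K$.

Let $U_k$ be the component of $\{|r-v_k|<14\}$ in the sphere that contains $I_k$. Let $d_k$ be the degree of $r$ on $U_k$.

Fix a large absolute constant $H$. Call $I_k$ *regular* if the disc $|\zeta-v_k|<H$ contains neither $r(0)$, nor $r(\infty)$, nor any critical value of $r$. Otherwise call it *singular*. In particular, $I_0$ and $I_K$ are singular.

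There are at most $Cn$ singular intervals, and each critical point belongs to at most three of the $U_k$. By the Riemann–Hurwitz formula,

$$\sum_{I_k\text{ singular}}d_k\le Cn.\tag{5}$$

**LEMMA 2.** *If $H$ is large enough and $I_k$ is regular, then $d_k=1$, $|I_k|\le x_k$, and $r'\ge7/|I_k|$ on $I_k$. Moreover, $|r-v_k|\le100$ at every complex point within distance $|I_k|$ of $I_k$.*

*Proof.* There is a univalent branch $g$ of $r^{-1}$ on $|\zeta-v_k|<H$ whose image contains $I_k$ and omits $0$ and $\infty$. Thus $d_k=1$, the function $r$ increases on $I_k$, and $g(v_k)\in I_k$.

For large $H$, the distortion theorem gives $0.99\le g'/g'(v_k)\le1.01$ on $r(I_k)$. Hence $r'\ge7/|I_k|$ and $|I_k|\le12.12\,g'(v_k)$.

Since $g$ omits $0$, the one-quarter theorem gives $g'(v_k)\le4g(v_k)/H$. This implies $|I_k|\le x_k$ for large $H$. The same theorem shows that the image of $|\zeta-v_k|<100$ contains the disc about $g(v_k)$ of radius $25g'(v_k)>2|I_k|$. Q.E.D.

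The next lemma counts scales. Its first estimate is a local form of the capacity argument for Zolotarev problems [5]. The additional logarithm comes from monotonicity, as in Lemma 1.

**LEMMA 3.** *For each $k$ there is a number $h_k\ge1$ satisfying*

$$h_k\log\bigl(2+\min(h_k,T)\bigr)\le Cd_k\tag{6}$$

*and having the following property. For $x^0\ge0$, let $E$ be the set of $\rho>0$ such that $x^0+\rho\in I_k$ and the circle $|z-x^0|=\rho$ is not contained in $U_k$. Then $E$ has logarithmic measure at most $h_k$. The same holds when $I_k$ and $U_k$ are replaced by their images under $z\mapsto1/z$.*

*Proof.* It suffices to prove (6) with $h_k$ replaced by the logarithmic measure $\ell$ of an arbitrary compact subset of $E$. We again call this subset $E$.

Let $\psi$ be a real $C^1$ function on the sphere with $|\psi-v_k|\le5$, and put $G=r-\psi$. The linear homotopy from $r-v_k$ to $G$ has modulus at least $9$ on $\partial U_k$. Hence $\deg(G,U_k,\zeta)=d_k$ for $|\zeta|<9$. The operator norm of the differential of $G$ satisfies

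$$\|dG\|^2\le2|\partial G|^2+2|\bar\partial G|^2=2\operatorname{Jac}G+|\nabla\psi|^2.$$

For $0<\varepsilon<9$, let $\sigma(\zeta)=|\zeta|^{-2}$ on $\varepsilon<|\zeta|<9$, and let $\sigma=0$ elsewhere. Suppose that $\rho\in E$ and $|G(x^0+\rho)|\le\varepsilon$. Follow the circle of radius $\rho$ from $x^0+\rho$ until it first meets $\partial U_k$. The integral of $\sigma(G)^{1/2}\|dG\|$ along this arc is at least $\log(9/\varepsilon)$.

Let $\ell'$ be the logarithmic measure of the set of these radii. The Cauchy–Schwarz inequality, polar integration and the degree formula give

$$\frac{\ell'}{2\pi}\log^2\frac9\varepsilon\le\iint_{U_k}\sigma(G)\|dG\|^2\le4\pi d_k\log\frac9\varepsilon+\frac1{\varepsilon^2}\iint|\nabla\psi|^2.\tag{7}$$

First take $\psi=v_k$ and $\varepsilon=6$. Then $\ell'=\ell$, and (7) gives $\ell\le Cd_k$. This is sufficient unless $\min(\ell,T)$ exceeds a large absolute constant, which we now assume.

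Let $g(\tau)=f(x^0+e^\tau)$ on the smallest interval containing $\log E$, and extend $g$ continuously by constants. Put

$$\tilde g(\tau)=\int_0^1g(\tau+u)\,du,\qquad\psi(z)=\tilde g(\log|z-x^0|).$$

The function $\psi$ is $C^1$ and is constant near $x^0$ and near $\infty$. Since $g$ is monotone with total variation at most $10$,

$$\int|\tilde g-g|\le5,\qquad\iint|\nabla\psi|^2=2\pi\int|\tilde g'|^2\le200\pi.$$

Take $\varepsilon=\min(\ell,T)^{-1/2}$, so that $1/T\le\varepsilon/2$. By (3), the radii in $E$ with $|G(x^0+\rho)|>\varepsilon$ have logarithmic measure at most $10/\varepsilon\le\ell/2$. Thus $\ell'\ge\ell/2$. The last term in (7) is at most $200\pi\ell$ and can be absorbed on the left. We obtain $\ell\log(9/\varepsilon)\le Cd_k$, as required.

The direction of monotonicity was not used, so the proof also applies to $f(1/x)$ and $r(1/z)$. Q.E.D.

## 4. Cells and a Contour

Put $\lambda_k=\min\{1,\log(x_{k+1}/x_k)\}$, with $\lambda_0=\lambda_K=1$. We claim that

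$$\lambda_k\le e^{h_k}\lambda_{k\pm1}\tag{8}$$

whenever the indices are in range. For $k-1$ there is nothing to prove if $\lambda_{k-1}\ge\lambda_k$. Otherwise, every circle about $x_k$ with radius between $x_k\lambda_{k-1}$ and $x_k\lambda_k$ meets both $I_k$ and $[0,x_{k-1}]$. The latter interval is disjoint from $U_k$ by (4), so Lemma 3 applies. Inversion gives the other inequality.

For $0<x<\infty$ define

$$D(x)=\min_j\{\lambda_j+\operatorname{dist}(\log x,\log I_j)\},\qquad\delta(x)=xD(x).$$

Then $0<D\le1$, and $D$ is 1-Lipschitz as a function of $\log x$. It follows that $|\delta(x)-\delta(y)|\le2|x-y|$. On $I_k$, with nonexistent terms omitted,

$$D(x)=\min\{\lambda_k,\ \lambda_{k-1}+\log(x/x_k),\ \lambda_{k+1}+\log(x_{k+1}/x)\}.$$

Call $\int_I dx/\delta(x)$ the *size* of an interval $I$. Each $I_k$ has size at least $1$. By (8), a subinterval of $I_k$ of logarithmic measure $\ell$ has size at most $\ell+Ch_k$.

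If $\log(x_{k+1}/x_k)>2h_k+6$, use Lemma 3 with $x^0=0$ to choose

$$a\in[ex_k,\ e^{h_k+2}x_k],\qquad b\in[e^{-h_k-2}x_{k+1},\ x_{k+1}/e]$$

such that the circles $|z|=a$ and $|z|=b$ lie in $U_k$. Here $a=0$ if $k=0$, and $b=\infty$ if $k=K$. Call $[a,b]$ a *long cell*. On it $D=1$.

Each remaining interval, whether a whole $I_k$ or an end piece of one, has size between $1$ and $Ch_k$. Divide it into closed *short cells* with sizes between $1/2000$ and $1/1000$. The endpoints of cells in $(0,\infty)$ are called *knots*. A short cell $J$, with midpoint $\xi_J$, satisfies

$$\frac{\delta(x)}{3000}\le|J|\le\frac{\delta(x)}{900}\quad(x\in J),\qquad
\frac{|J|}{|z-\xi_J|^2+|J|^2}\le\frac C{\delta(|z|)}\quad(z\ne0).\tag{9}$$

Both estimates follow from the Lipschitz property of $\delta$.

The number $m_k$ of cells in $I_k$ is at most $Ch_k$. From (5), (6) and $d_k\le n$ we obtain

$$\sum_{I_k\text{ singular}}m_k\le Cn,\qquad\sum_{I_k\text{ singular}}m_k\log(2+m_k)\le C\nu.\tag{10}$$

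A regular $I_k$ contains no long cell and has $h_k\le C$. Lemma 2 and (8) therefore give

$$c|I_k|\le\delta(x)\le2|I_k|\qquad(x\in I_k,\ I_k\text{ regular}).\tag{11}$$

Call a cell *active* if it meets a singular interval. Let $\mathcal J$ be the set of active short cells, so that $\#\mathcal J\le Cn$. For any short cell put $m(J)=m_k$ if $J$ lies in a singular $I_k$, and $m(J)=1$ otherwise.

Two short cells are *neighbors* if they contain points $x,x'$ with
$$|\log(x/x')|\le\tfrac14\max\{D(x),D(x')\}.$$
In that case $D(x)\asymp D(x')$, and each cell has at most $C$ neighbors.

A family of numbers $A_J\ge1$, $J\in\mathcal J$, is *admissible* if $\sum A_J\le C\nu$. Replacing each number by the sum over its neighbors in $\mathcal J$ preserves admissibility. By (10), the family $1+\log m(J)$ is admissible.

We next surround the active short cells by circles on which $r$ is controlled.

**LEMMA 4.** *There are numbers $A_J\ge5$ with $\sum_{J\in\mathcal J}A_J\le Cn$, and closed discs $\Delta_J$ centered at $\xi_J$ with radii in $[\,|J|,2|J|\,]$, such that*

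$$|r(z)-f(|z|)|\le e^{A_J}\qquad(z\in\partial\Delta_J).$$

*Proof.* Let $\Delta_J^*$ be the disc of radius $4|J|$ about $\xi_J$. Two such discs can meet only if their cells are neighbors, so they have bounded overlap. Put

$$u_J(z)=\log\frac{|z-\xi_J|^2+|J|^2}{|J|},\qquad\omega=\exp\Bigl(-\min_{J\in\mathcal J}u_J\Bigr),\qquad V=\log^+\frac{|r'|}\omega .$$

By (9), $\omega\asymp1/|J|$ on $\Delta_J^*$.

Write $r'=Q_1/Q_2$ with polynomials of degree at most $2n$. Then $V=V_1-V_2$, where

$$V_2=\log|Q_2|+\max_J\sum_{J'\ne J}u_{J'},\qquad V_1=\max\Bigl\{\log|Q_1|+\sum_Ju_J,\ V_2\Bigr\}.$$

Both functions are subharmonic and are at most $Cn\log|z|+O(1)$ at infinity. Their Riesz measures $\mu_1,\mu_2$ thus have mass at most $Cn$.

Let $z_J$ be the number of zeros of $r'$ in the interior of $J$, and put
$$a_J=1+z_J+(\mu_1+\mu_2)(\Delta_J^*).$$
Then $\sum a_J\le Cn$. By (4), the mean of $V$ over $J$ is at most $C\int_J|r'|\le Ca_J$.

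Rescale $\Delta_J^*$ to the unit disc. There $V=h-G_1+G_2$, where $G_i$ is the Green potential of $\mu_i$ and $h\ge0$ is the Poisson integral of $V$. The Green function is at most $\log(2/|z-\zeta|)$, so the mean of $G_1$ over $J$ is at most $Ca_J$. The same bound follows for the mean of $h$. By Harnack's inequality, $h\le Ca_J$ on $|z|\le\frac12$.

On the circle $|z|=\rho$,

$$G_2(z)\le\int_{|\zeta|<1}\log\frac2{|\rho-|\zeta||}\,d\mu_2(\zeta).$$

The mean of the right side over $\frac14\le\rho\le\frac12$ is at most $Ca_J$. Choose $\rho$ at which this bound holds. The corresponding circle contains no atom of $\mu_2$, and hence no pole of $r$. On it $V\le Ca_J$.

In the original variable, $|r'|\le Ce^{Ca_J}/|J|$ on this circle. Integrate from a real point of the circle and use (3). The moduli of its points fill an interval of size less than $1$, on which $f$ varies by at most $20$. The lemma follows with $A_J=Ca_J$. Q.E.D.

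For an active cell $J$ define

$$\Omega_J=\begin{cases}\{z:|z|\in J\},&J\text{ long},\\[2pt] \{z:|z|\in J\}\cap\bigcup_{J'\in\mathcal J}\Delta_{J'},&J\text{ short}.\end{cases}$$

Put $\Omega=\bigcup\Omega_J$ and $\Gamma=\bigcup\partial\Omega_J$, with boundaries taken in the sphere. The contour $\Gamma$ consists of finitely many circular arcs. It is the union of the sets
$$\Gamma_J=\{z\in\Gamma:|z|\in J\},\qquad J\in\mathcal J.$$
We record four properties, valid for every $J\in\mathcal J$.

(Γ1) The set $\Gamma_J$ has length at most $C|J|$ and lies within $C|J|$ of $\xi_J$. Indeed, only the discs of neighbors contribute, and $\delta(t)=t$ if $t$ is an endpoint of a long cell.

(Γ2) Every $z\in\Omega_J$ satisfies $\bigl|z-|z|\bigr|\le\delta(|z|)/200$. This follows from (9). If $J$ lies in a regular $I_k$, Lemma 2 and (11) then give $|r-v_k|\le100$ on $\Omega_J$.

(Γ3) If $z\in\Gamma$ and $|z|$ is interior to $J$, then $\bigl|z-|z|\bigr|\ge|J|/2$. Otherwise $z$ would be interior to $\Delta_J$, and so to $\Omega_J$.

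(Γ4) If $z\in\Gamma_J\cap\partial\Omega$, then $|r(z)-f(|z|)|\le e^{A_{J'}}$ for some neighbor $J'$ of $J$. Such a point lies on some $\partial\Delta_{J'}$, or on a boundary circle of a long cell, or in some $\Omega_{J'}$ with $J'$ contained in a regular interval. These cases are covered by Lemma 4, the choice of the long cells, and (Γ2), respectively.

## 5. A Rational Weight

A cell with large $m(J)$ allows only a small positive slope, so it requires a very accurate approximation. Imposing this accuracy on every cell would always cost degree $n\log n$. The weight constructed here confines the expense to the cells that need it.

For $J\in\mathcal J$ put

$$\kappa_J=\frac{D(\xi_J)}{20},\qquad q_J(z)=\frac{(z-\xi_J)^2}{\xi_Jz}+\kappa_J^2,\qquad p_J=\frac{\kappa_J}{q_J},\qquad w=\sum_{J\in\mathcal J}p_J.$$

For $x>0$ and $\tau=\log(x/\xi_J)$ we have $q_J(x)=4\sinh^2(\tau/2)+\kappa_J^2\ge cD(x)^2$. Differentiation gives

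$$|p_J'(x)|\le Cp_J(x)/\delta(x).\tag{12}$$

The logarithmic measure of $J$ is comparable to $\kappa_J$. Hence

$$w(x)\le C\int_{\bigcup\mathcal J}\frac{1}{4\sinh^2(\frac12\log(x/y))+D(y)^2}\,\frac{dy}y .$$

The denominator is at least $c(\log^2(x/y)+D(x)^2)$. When $D(x)=1$, it is also at least $c\max(x/y,y/x)$. Therefore

$$w(x)\le\frac C{D(x)}\quad(x>0),\qquad w(x)\le C\Bigl(\frac ax+\frac xb\Bigr)\quad\text{on a long cell }[a,b].\tag{13}$$

The two poles of $p_J$ lie on $|z|=\xi_J$, at distance $\delta(\xi_J)/20$ from $\xi_J$. By (Γ2) and (9), they are at distance at least $|J|/2$ from $\Gamma$. If $\zeta$ is either pole and $z\in\Gamma$, it follows that $\bigl||z|-\zeta\bigr|\le C|z-\zeta|$. Together with (Γ1), this gives

$$|p_J(z)|\le Cp_J(|z|)\quad(z\in\Gamma),\qquad|p_J(z)|\ge c/D(|z|)\quad(z\in\Gamma_J).\tag{14}$$

**LEMMA 5.** *There are an admissible family $(B_J)$ and a real rational function $W$ of degree at most $C\nu$, with no pole on $\Gamma\cup[0,\infty]$, such that*

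(i) *$D(|z|)\,|W(z)|\le e^{B_J}$ on $\Gamma_J$;*

(ii) *$W\ge1+w$ on $(0,\infty)$, and $DW\ge m(J)^2$ on each $J\in\mathcal J$;*

(iii) *$|W'|\le C\delta^{-1}W\bigl(1+\sqrt{DW}\bigr)$ on $(0,\infty)$.*

*Proof.* Put $P_J=\lceil\log_2m(J)\rceil$, and define

$$b_J=4\kappa_Jp_J,\qquad S_J=\sum_{i=0}^{P_J}b_J^{\,i},\qquad W=1+\sum_{J\in\mathcal J}p_JS_J^2.$$

The degree bound follows from (10). On $(0,\infty)$ we have $0<b_J\le4$. On $J$ we have $b_J\ge2$, so that $S_J\ge m(J)$ and $p_J\ge1/D$. This proves (ii).

If $|b_J(z)|\le\frac12$, then $|S_J(z)|\le2$. If $|b_J(z)|>\frac12$, then $|z-\xi_J|^2/(\xi_J|z|)<9\kappa_J^2$, and hence

$$\bigl|\log(|z|/\xi_J)\bigr|<3\kappa_J<D(\xi_J)/4.\tag{15}$$

Thus, on $\Gamma_J$, we have $|S_{J'}|\le2$ unless $J'$ is a neighbor of $J$. For a neighbor, (14) gives $|S_{J'}|\le C^{1+P_{J'}}$. By (13) and (14), assertion (i) holds with $B_J=C\sum(1+P_{J'})$, summed over the neighbors of $J$ in $\mathcal J$.

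For $S(u)=1+u+\dots+u^P$, comparison of coefficients gives $S'(u)\le S(u)^2$ when $u\ge0$. By (12),
$$|(p_JS_J^2)'|\le Cp_JS_J^3/\delta\qquad\text{on }(0,\infty).$$
If $b_J(x)>\frac12$, then (15) gives $p_J(x)\ge c/D(x)$, so $S_J(x)^2\le CD(x)W(x)$. In every case, therefore, $S_J\le C(1+\sqrt{DW})$. Summation proves (iii). Q.E.D.

## 6. The Upper Estimate

**THEOREM 3.** *There is an absolute constant $C_1$ such that, for every continuous nondecreasing $f$ on $[-1,1]$, every $n\ge2$ and every $T\ge1$,*

$$M_N(f)\le12\,T\,R_n(f)\qquad\text{whenever}\quad N\ge C_1n\left(1+\frac{\log n}{\log(1+T)}\right).$$

*Proof.* Given $\varepsilon>R_n(f)$, subtract a constant, divide by $T\varepsilon$, and pass to $[0,\infty]$. We are then in the setting of (3). It suffices to construct the function $s$ sought there and then let $\varepsilon$ decrease to $R_n(f)$.

Let $\theta\in(0,1)$ be a small absolute constant, to be fixed at the end. Constants in degree estimates may depend on $\theta$, but those in error estimates do not. Put

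$$N_J=\bigl\lceil\log_2(e^{B_J}/\theta)\bigr\rceil.$$

This family is admissible.

*Step 1: an increasing piecewise rational function.* We attach a function $L_t$ to each knot $t$. If $t$ lies in no singular interval, let $L_t=r$.

In a singular $I_k$, call a knot *special* if it is an endpoint of $I_k$ or of a long cell. Choose numbers $y_t\in[v_k-6,v_k+6]$ at the knots of $I_k$ so that

(i) $y_t=r(t)$ if $t$ is an endpoint of $I_k$;

(ii) $y_t$ does not change across the long cell;

(iii) $y_t$ increases by at least $1/m_k$ across each short cell, and by at least $1$ if that cell has a special endpoint.

These conditions require a total increase of at most $5$. An increase of $8$ is available, including when $k=0$ or $k=K$.

Let $\eta\le\frac16$ be a small positive absolute constant. Put $\eta_t=\eta$ at special knots and $\eta_t=\eta/m_k$ at the other knots of $I_k$. At the knots that bound a long cell $[a,b]$, use the single function

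$$L_t(z)=y_t+\eta\Bigl(\frac zb-\frac az\Bigr),$$

where $1/\infty=0$. At the remaining knots of $I_k$, use

$$L_t(z)=y_t+\eta_t\frac{z-t}{\delta(t)}.$$

On a short cell adjacent to $t$, these functions satisfy $|L_t-y_t|\le3\eta_t$ and $L_t'\ge c\eta_t/\delta$.

We have $L_t\le L_{t'}$ on every short cell $[t,t']$. In a singular interval this follows from (iii). On an active cell in a regular interval, one of the two functions is $r$ and the other is linear. They agree at the knot belonging to the linear function. For small $\eta$ its slope is at most $r'$ throughout the cell, by Lemma 2 and (11), and the inequality follows. On an inactive cell both functions are $r$.

Consider the polynomial

$$\beta_j(u)=(2j+1)\binom{2j}{j}\int_0^u\zeta^j(1-\zeta)^j\,d\zeta.$$

It increases from $0$ to $1$ on $[0,1]$, and for complex $u$ it satisfies

$$1-\beta_j(u)=\beta_j(1-u),\qquad|\beta_j(u)|\le2\cdot4^j|u|^{j+1}(1+|u|)^j.\tag{16}$$

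For $J=[t,t']\in\mathcal J$ put

$$\Phi_J(z)=L_t(z)+\beta_{N_J}\Bigl(\frac{z-t}{|J|}\Bigr)\bigl(L_{t'}(z)-L_t(z)\bigr).$$

For a long cell let $\Phi_J$ be its function $L_t$. For an inactive cell let $\Phi_J=r$.

These pieces form a continuous function $\Phi$ on $[0,\infty]$ that is $C^1$ on $(0,\infty)$. By (4),
$$|f-\Phi|\le11+3\eta\le11.5.$$
Since $L_t\le L_{t'}$, we have $\Phi'\ge\min(L_t',L_{t'}')$ on each short cell. Consequently,

$$\Phi'(x)\ge\frac c{m(J)\delta(x)}\ \text{ on a short cell }J,\qquad\Phi'(x)=\eta\Bigl(\frac a{x^2}+\frac1b\Bigr)\ \text{ on a long cell }[a,b].\tag{17}$$

*Step 2: a Cauchy representation.* Define $F=\Phi_J$ in the interior of $\Omega_J$ for each active cell, and $F=r$ outside $\Omega$. Then $F=\Phi$ on the positive axis away from the knots.

By (Γ2) and (16), $\Phi_J$ has no pole on $\Omega_J$. On that set $|\Phi_J(z)-f(|z|)|$ is at most $C^{N_J}$ if $J$ is short, and at most $C$ if $J$ is long. In particular, all poles of $r$ inside $\Omega$ have been discarded.

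Orient the arcs of $\Gamma$, and let $\varphi$ be the left boundary value of $F$ minus the right one. On each component of the complement of $\Gamma$, the function $WF$ is rational and has no boundary pole. It is also finite at infinity. Applying the residue theorem to these components and adding gives

$$W(x)\Phi(x)=Q_0(x)+\frac1{2\pi i}\int_\Gamma\frac{W(z)\varphi(z)}{z-x}\,dz\tag{18}$$

for positive $x$ other than knots. Here $Q_0$ is the sum of the principal parts of $WF$ and its value at infinity. Thus $\deg Q_0\le n+\deg W$, and $Q_0$ has no pole on $[0,\infty]$.

From now on, assign an arc shared by two of the $\Gamma_J$ to just one of them. On $\Gamma_J$ put $\Psi_J=W\varphi/p_J$. The bounds on $\Phi_J$, together with (Γ4), (14) and Lemma 5(i), give

$$|\Psi_J|\le e^{E_J}\tag{19}$$

for an admissible family $(E_J)$.

There is a better estimate near an endpoint $t$ of $J$. Let $z\in\Gamma_J$ satisfy $|z|=t$ and $|z-t|\le\gamma\delta(t)$, where $\gamma\le10^{-4}$. Then $z$ is interior to $\Delta_J$. The two boundary values of $F$ are therefore the values $\Phi_{J'}(z)$ for the two cells $J'$ adjacent to $t$.

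If $J'\notin\mathcal J$, then $\Phi_{J'}=L_t$. If $J'\in\mathcal J$, then (16), (14) and Lemma 5(i) give

$$|\Phi_{J'}(z)-L_t(z)|\le\left(\frac{C_2|z-t|}{\delta(t)}\right)^{N_{J'}+1},\qquad\left|\frac{W(z)}{p_J(z)}\right|\le Ce^{B_{J'}},$$

with an absolute constant $C_2$. Fix $\gamma$ so that also $C_2\gamma\le\frac12$. Our choice of $N_{J'}$ yields

$$|\Psi_J(z)|\le C\theta\,\frac{|z-t|^2}{\delta(t)^2}.\tag{20}$$

*Step 3: approximation of the integrals.* We claim that there is a rational function $Q_J$ of degree at most $C(E_J+\log(1/\theta))$, vanishing at infinity and without poles on $[0,\infty)$, such that

$$g_J(x)=\frac1{2\pi i}\int_{\Gamma_J}\frac{\Psi_J(z)}{z-x}\,dz-Q_J(x)$$

satisfies

$$|g_J'(x)|\le\frac{C\theta|J|}{(x-\xi_J)^2+|J|^2}\qquad(x\ge0).\tag{21}$$

First consider the at most two arcs to which (20) applies. For $|z|=t$ and $x\ge0$,
$$|z-x|\ge\max\{|t-x|,\tfrac12|z-t|\}.$$
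By (20) and dominated convergence, the integrals over these arcs are $C^1$ in $x$, and their derivatives already satisfy (21). They need no approximation.

For the rest of $\Gamma_J$ we use the classical truncation of Laurent series. Since $\operatorname{dist}(z,[0,\infty))\ge\frac12\bigl|z-|z|\bigr|$, property (Γ3) shows that this part is at distance at least $c|J|$ from $[0,\infty)$. By (Γ1), it can be divided into at most $C$ pieces, each having a point $\zeta$ such that

$$|z-\zeta|\le\tfrac14|x-\zeta|,\qquad|x-\zeta|\asymp|x-\xi_J|+|J|$$

for all $z$ in the piece and all $x\ge0$. In the integral over that piece, keep the first $j$ terms of

$$\frac1{z-x}=-\sum_{l\ge0}\frac{(z-\zeta)^l}{(x-\zeta)^{l+1}}.$$

By (19), the derivative of the remainder is at most $C|J|e^{E_J}2^{-j}|x-\zeta|^{-2}$. Taking $j=\lceil\log_2(e^{E_J}/\theta)\rceil$ proves the claim.

Since $g_J(\infty)=0$, estimates (21) and (9) imply

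$$|g_J|\le C\theta,\qquad|g_J'|\le C\theta/\delta.\tag{22}$$

*Step 4: monotonicity of the approximation.* The integral over $\Gamma_J$ in (18) equals

$$p_J(x)\int_{\Gamma_J}\frac{\Psi_J(z)}{z-x}\,dz+\int_{\Gamma_J}\Psi_J(z)\,\frac{p_J(z)-p_J(x)}{z-x}\,dz .$$

The second term is rational in $x$, has degree at most $2$, and has no poles other than those of $p_J$. Therefore
$$W\Phi=Q+\sum_{J\in\mathcal J}p_Jg_J,$$
where $Q$ is rational, has degree at most $C\nu$, and has no pole on $[0,\infty]$.

For real $x$ define $s(x)=\operatorname{Re}Q(x)/W(x)$. This is a real rational function of degree at most $C\nu$ with no pole on $[0,\infty]$, and

$$\Phi-s=\frac1W\sum_{J\in\mathcal J}p_J\operatorname{Re}g_J.$$

By (12), (22) and Lemma 5,

$$|\Phi-s|\le C\theta,\qquad|\Phi'-s'|\le C\theta\,\frac w{\delta W}\bigl(1+\sqrt{DW}\bigr).$$

We estimate the last expression on each kind of cell, using (13).

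(i) On $J\in\mathcal J$ we have $DW\ge m(J)^2$. The expression is at most $C\theta/(m(J)\delta)$.

(ii) On an inactive cell we have $w/W\le\min\{1,C/(DW)\}$. The expression is at most $C\theta/\delta$.

(iii) On a long cell we have $D=1$ and $W\ge1$. The expression is at most $C\theta(a/x^2+1/b)$.

Comparison with (17) gives $|\Phi'-s'|\le C\theta\,\Phi'$ throughout $(0,\infty)$. For a sufficiently small absolute $\theta$, we conclude that $s'>0$ and $|f-s|\le12$. Q.E.D.

*Proof of Theorem 1.* The lower estimate is contained in Theorem 2. We may assume $C_1\ge1$; put $C_0=3C_1$. If $N\ge C_0n$, then $T=n^{C_0n/N}$ satisfies the hypothesis of Theorem 3. If $N\ge C_0n\log n$, then $T=1$ does. Q.E.D.

## 7. Rates of Convergence

Theorem 1 converts any estimate for the unconstrained error of a nondecreasing function into an estimate for its monotone error. We record two cases, and show that the logarithmic loss occurs for a single fixed function.

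**THEOREM 4.** *Let $\alpha,\gamma,a>0$. All functions below are continuous and nondecreasing on $[-1,1]$.*

(i) *If $R_n(f)=O(e^{-an^\gamma})$, then $M_n(f)=O(e^{-a'n^\gamma})$ for some $a'>0$.*

(ii) *If $R_n(f)=O(n^{-\alpha})$, then $M_n(f)=O\bigl((n^{-1}\log n)^\alpha\bigr)$.*

(iii) *There is an $f$ with $R_n(f)=O(n^{-\alpha})$ and*

$$\limsup_{n\to\infty}\Bigl(\frac n{\log n}\Bigr)^\alpha M_n(f)>0.$$

*For this $f$ and every sequence of positive integers $N(n)=o(n\log n)$,*

$$\limsup_{n\to\infty}\frac{M_{N(n)}(f)}{R_n(f)}=\infty.$$

*Proof.* For (i), use $M_N(f)\le12nR_n(f)$ with $n=\lfloor N/C_0\rfloor$. For (ii), use $M_N(f)\le12R_n(f)$ with $n=\lfloor N/(C_0\log N)\rfloor$.

For (iii), put $L_i=2^{i^2}$ and $\varepsilon_i=L_i^{-\alpha}$. With $f_L$ as in Theorem 2, let

$$f=\sum_{i\ge1}\varepsilon_if_{L_i}.$$

Suppose that $L_i\le n<L_{i+1}$. For $j\le i$, approximate the $j$th term with degree $\lfloor2^{j-i-1}n\rfloor$, and omit the later terms. By (2) and the inequality $e^{-cu}\le C_\alpha u^{-\alpha-1}$,

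$$R_n(f)\le C_\alpha n^{-\alpha-1}\sum_{j\le i}2^{(i-j)(\alpha+1)}L_j+\sum_{j>i}\varepsilon_j\le C_\alpha\bigl(L_in^{-\alpha-1}+\varepsilon_{i+1}\bigr).\tag{23}$$

In particular, $R_n(f)=O(n^{-\alpha})$.

Next put $a_i=e^{-L_i}$ and $b_i=e^{-L_i/2}$. Then $f(a_i)-f(-a_i)\ge\sqrt2\,\varepsilon_i$. Since $f_{L_j}(b_i)\le b_ie^{L_j}$, we also have $f(b_i)\le(1+o(1))\varepsilon_i$.

Suppose that a nondecreasing rational function $s$ is within $\varepsilon_i/2$ of $f$. For large $i$,

$$s(a_i)-s(-a_i)\ge0.4\,\varepsilon_i,\qquad s(b_i)-s(a_i)\le2\varepsilon_i.$$

Lemma 1, with $L=L_i/2$, gives $\deg s\ge\bigl(\frac1{2\pi^2}-o(1)\bigr)L_i\log L_i$. Hence, for large $i$,

$$M_{N_i}(f)\ge\varepsilon_i/2,\qquad\text{where } N_i=\lfloor L_i\log L_i/25\rfloor.$$

This proves the first assertion of (iii).

Finally, fix a positive integer $k$ and take $n=kL_i$. For large $i$ we have $N(n)\le N_i$, while (23) gives
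$$R_n(f)\le C_\alpha\varepsilon_i\bigl(k^{-\alpha-1}+o(1)\bigr).$$
The upper limit of the ratio is therefore at least $k^{\alpha+1}/(2C_\alpha)$. Since $k$ is arbitrary, it is infinite. Q.E.D.

## 8. Conclusions

For uniform approximation of continuous nondecreasing functions, rational functions lie strictly between free-knot splines and polynomials in their response to a monotonicity constraint. To keep the error within a fixed factor, splines need only a constant multiple of the number of knots, while for polynomials no function-independent increase of the degree is enough. For rational functions, degree of order $n\log n$ is sufficient and, in the worst case, necessary. At any degree $N\ge C_0n$, the worst loss is $n^{\Theta(n/N)}$, up to constant factors.

The constants have not been optimized, and the upper estimate does not cover $n\le N<C_0n$. The counting argument uses the critical values of $r$ and is specific to the first derivative. Constraints on higher derivatives, which the linear problems of [4] also allow, are not treated here.
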